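# A Multilevel Variance-Reduced Cubic Newton Method with Near-Optimal Oracle Complexity on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a stochastic second-order method for minimizing an average of $N$ functions with Lipschitz Hessians on a complete Riemannian manifold. The goal is a point with gradient norm at most $\epsilon$ and Hessian eigenvalues at least $-\gamma$. For $\gamma\asymp\sqrt\epsilon$, the method makes $\tilde O(N+N^{3/4}\epsilon^{-3/2})$ second-order oracle calls. This improves the exponent $4/5$ of Zhang and Davanloo Tajbakhsh and removes their assumptions on the embedding, curvature, injectivity radius and lower derivatives. For smaller $\gamma$, it makes $\tilde O(N+N^{3/4}\epsilon^{-3/2}+\gamma^{-3})$ calls if the sectional curvature is at least $-\kappa$ and $\gamma\ge\sqrt\kappa\,\epsilon$. The term in $\gamma$ thus carries no power of $N$. We prove lower bounds that match up to logarithms on high-dimensional spheres, Stiefel manifolds, hyperbolic spaces and positive definite matrices.

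## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal M}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where $\mathcal M$ is a complete connected Riemannian manifold of dimension $d$, each $f_i$ has an $L$-Lipschitz Hessian, and the starting point satisfies $F(x_0)-\inf F\le\Delta$. Two examples indicate the manifolds of interest.

**Example 1 (Scatter estimation).** Fitting the scatter matrix of an elliptical distribution by maximum likelihood gives a finite sum over positive definite matrices, with one term per observation.

**Example 2 (Orthogonality constraints).** Empirical risk minimization with a unit weight vector, or with an orthonormal weight matrix, gives a finite sum over a sphere or a Stiefel manifold.

### 1.1 Related Work

Cubic regularization [2] and its Riemannian version [3] reach the tolerances $(\epsilon,\sqrt{L\epsilon})$ in $O(\sqrt L\Delta\epsilon^{-3/2})$ iterations, each of which evaluates all $N$ components. Zhang and Davanloo Tajbakhsh [1], building on the Euclidean method of [4], reduce the number of calls to $\tilde O(N+N^{4/5}\sqrt L\Delta\epsilon^{-3/2})$. They need an embedded manifold with positive injectivity radius and curvature bounded below, and components with bounded gradients and Hessians. Other Riemannian methods use subsampling [5] or recursive gradients [6].

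In Euclidean space, Shen et al. [7] obtain the exponent $3/4$ for the same tolerances; see also [8]. Wu et al. [9] prove that $\Theta(N+N^{3/4}\sqrt L\Delta\epsilon^{-3/2})$ is the Euclidean complexity of *first-order* stationarity, and leave the sharp second-order complexity open. An exponent $1/2$ is reported in [10] under additional gradient smoothness. Theorem 5.1 below shows that such a bound cannot hold uniformly in $N$ and $\epsilon$ in our oracle model.

To reach a tolerance $\gamma<\sqrt{L\epsilon}$ with [1] or [7], one replaces $\epsilon$ by $\gamma^2/L$. This costs $N^{4/5}\gamma^{-3}$ or $N^{3/4}\gamma^{-3}$ calls. Independent tolerances are studied in Euclidean streaming models by Arjevani et al. [11] and Chen et al. [12]. The latter allow samples to be reused and match their curvature term by a deterministic construction, which is the closest precedent for our term in $\gamma$. Q. Zhou [13] treats local minima of Euclidean finite sums under gradient smoothness.

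Our method combines three known devices: Taylor control variates [4, 7], nested reference points [14], and negative-curvature steps with a random sign [11, 15]. Our lower bound uses the chains with flat gates of [11, 16] and the idea of spreading a hidden direction over all components [9, 17]. Those chains occupy a region that grows with their length, so they do not fit in a chart of a fixed sphere. We replace them by a tree that reuses its coordinates. A recursive path construction for a single function on a cube of fixed dimension appears in [18].

### 1.2 Contributions

(i) Theorem 4.1 gives the oracle bound
$$\tilde O\Big(N+\zeta\big(N^{3/4}\sqrt L\,\Delta\,\epsilon^{-3/2}+L^2\Delta\,\gamma^{-3}\big)\Big),$$
with an explicit geometric factor $\zeta$ and with inexact subproblem solutions allowed. At the tolerances of [1], $\zeta\le2$ on every complete manifold, and the iteration count remains $O(\epsilon^{-3/2})$.

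(ii) We also have $\zeta\le2$ if the curvature is at least $-\kappa$ and $\gamma\ge\sqrt\kappa\,\epsilon$. Under nonnegative curvature, the Hessian tolerance can therefore be tightened from $\sqrt{L\epsilon}$ to $\sqrt{L\epsilon}/N^{1/4}$ at only logarithmic cost. This strengthens [7] even in Euclidean space.

(iii) If the component gradients are bounded by $G$, then $N^{3/4}$ improves to $\min\{N,G^2/\epsilon^2\}^{3/4}$. On spheres and hyperbolic spaces, the curvature itself supplies such a bound.

(iv) Theorem 5.1 shows that both terms proportional to $\Delta$ are necessary on the manifolds of Examples 1 and 2, for arbitrary randomized algorithms, in the parameter range stated there.

### 1.3 Preliminaries and Notation

We write $\operatorname{dist}$ for the Riemannian distance. For $h\in T_x\mathcal M$, $\Gamma_h$ is parallel transport along $s\mapsto\operatorname{Exp}_x(sh)$, $s\in[0,1]$. By completeness, any two points are joined by a minimizing geodesic; we never need it to be unique. Multilinear maps carry the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

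**Definition 1.1.** A point $x$ is *$(\epsilon,\gamma)$-stationary* if $\|\operatorname{grad}F(x)\|\le\epsilon$ and $\lambda_{\min}(\operatorname{Hess}F(x))\ge-\gamma$.

**Definition 1.2.** A *second-order oracle call* at $(i,x)$ returns $f_i(x)$, $\operatorname{grad}f_i(x)$ and $\operatorname{Hess}f_i(x)$.

## 2 Proposed Algorithm

Assume $\gamma\le\sqrt{L\epsilon}$; a larger $\gamma$ can be reduced to this value. Let $G\in(0,\infty]$ bound the component gradients, with $G=\infty$ allowed. Set
$$n=\min\{N,G^2/\epsilon^2\},\qquad R=n^{1/4}\sqrt{\epsilon/L},\qquad r=\gamma/L,\qquad\rho_j=2^{-j}R,$$
and let $J\ge0$ be the least integer with $\rho_J\le r$. Put $K=2+72L^2\Delta\gamma^{-3}$, $\iota=\log(2400dK)$, and
$$\alpha_j=\frac{\min\{\gamma,\epsilon/\rho_j\}}{64(J+1)},\qquad b_j=\big\lceil128\,\iota\,(L\rho_j/\alpha_j)^2\big\rceil.$$

At each level $j=0,\dots,J$, the algorithm stores an anchor $a_j$ and estimates $\hat v_j,\hat U_j$ of the gradient and Hessian there. A level is recomputed when the iterate has moved a distance $\rho_j$ from its anchor. Steps with random signs move the iterate diffusively, so they seldom trigger the expensive levels.

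Given estimates $v_t,U_t$ at $x_t$, the Newton step uses the model
$$m_t(h)=\langle v_t,h\rangle+\tfrac12\langle U_th,h\rangle+\tfrac\epsilon4\|h\|+\tfrac L3\|h\|^3.$$
The term $\frac\epsilon4\|h\|$ makes even a short step decrease $F$ in proportion to its length. We accept any $h$ with
$$m_t(h)\le0,\qquad\|v_t+U_th\|\le\epsilon/3+2L\|h\|^2.\tag2$$
A global minimizer satisfies (2), as does any $h\ne0$ with $m_t(h)\le0$ and $\|\nabla m_t(h)\|\le\epsilon/12$.

**Algorithm 1.** For $t=0,1,\dots$:

1. If $t=0$, set $j=0$. Otherwise let $j$ be the least index below $J$ with $\operatorname{dist}(x_t,a_j)\ge\rho_j$, or $j=J$ if there is none. Write $j_t=j$.
2. If $b_j\ge N$, let $I=\{1,\dots,N\}$. Otherwise let $I$ consist of $b_j$ independent uniform indices. Put $f_I=|I|^{-1}\sum_{i\in I}f_i$.
3. If $j=0$, set $v_t=\operatorname{grad}f_I(x_t)$ and $U_t=\operatorname{Hess}f_I(x_t)$. Otherwise let $a=a_{j-1}$, take a shortest $\xi$ with $\operatorname{Exp}_a(\xi)=x_t$, and set
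$$\begin{aligned}v_t&=\operatorname{grad}f_I(x_t)+\Gamma_\xi\big[\hat v_{j-1}-\operatorname{grad}f_I(a)+(\hat U_{j-1}-\operatorname{Hess}f_I(a))\xi\big],\\U_t&=\operatorname{Hess}f_I(x_t)+\Gamma_\xi\big[\hat U_{j-1}-\operatorname{Hess}f_I(a)\big]\Gamma_\xi^{-1}.\end{aligned}$$
4. Store $(a_l,\hat v_l,\hat U_l)=(x_t,v_t,U_t)$ for $l=j,\dots,J$.
5. Apply the first case that holds.
   - *Newton step.* If $\|v_t\|>3\epsilon/4$, choose $h_t$ satisfying (2).
   - *Termination.* If $\lambda_{\min}(U_t)\ge-3\gamma/4$, return $x_t$.
   - *Curvature step.* Otherwise choose a unit $u$ with $\langle U_tu,u\rangle\le-\gamma/2$, and set $h_t=\pm ru$ with a fresh uniform sign.
6. Set $x_{t+1}=\operatorname{Exp}_{x_t}(h_t)$.

All choices other than batches and signs follow fixed deterministic rules.

## 3 Lipschitzian Smoothness on Riemannian Manifolds

**Definition 3.1 (H-smoothness).** A $C^2$ function $f$ is *H-smooth with constant $L$* if, whenever $y=\operatorname{Exp}_x(h)$,
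$$\|\Gamma_h^{-1}\operatorname{Hess}f(y)\Gamma_h-\operatorname{Hess}f(x)\|\le L\|h\|.\tag3$$

Subdividing the geodesic shows that it suffices to have (3) for short $h$. The assumptions of [1] therefore imply it. Integration along the geodesic gives the standard estimates [19, Proposition 2.4]
$$\|\Gamma_h^{-1}\operatorname{grad}f(y)-\operatorname{grad}f(x)-\operatorname{Hess}f(x)h\|\le\tfrac L2\|h\|^2,\tag4$$
$$\big|f(y)-f(x)-\langle\operatorname{grad}f(x),h\rangle-\tfrac12\langle\operatorname{Hess}f(x)h,h\rangle\big|\le\tfrac L6\|h\|^3.\tag5$$

The next lemma bounds lower derivatives. Its second part is a direct consequence of the Ricci identity; for the interplay of curvature and Lipschitz constants, see also [19].

**Lemma 3.1.** *Let $f$ be H-smooth with constant $L$.*

*(a) If $\|\operatorname{grad}f\|\le G$ everywhere, then $\|\operatorname{Hess}f\|\le\sqrt{2GL}$.*

*(b) If $d\ge2$ and all sectional curvatures have absolute value at least $\kappa_0>0$, then $\|\operatorname{grad}f\|\le2L/\kappa_0$.*

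*Proof.* (a) Applying (4) to $h$ and $-h$ gives $2\|\operatorname{Hess}f(x)h\|\le2G+L\|h\|^2$. Take $\|h\|=\sqrt{2G/L}$.

(b) The field $g=\operatorname{grad}f$ is locally $C^{1,1}$. Hence, almost everywhere, the curvature tensor $\mathcal R$ satisfies
$$\mathcal R(u,w)g=(\nabla_u\operatorname{Hess}f)w-(\nabla_w\operatorname{Hess}f)u.$$
Choose $u,w$ orthonormal with $g$ a multiple of $w$. The left side has norm at least $\kappa_0\|g\|$, and the right side at most $2L$. Continuity extends the bound to every point. ∎

The following lemma quantifies the diffusive motion of the curvature steps.

**Lemma 3.2.** *Suppose the sectional curvature is at least $-\kappa$, where $\kappa\in[0,\infty]$. Let $\ell=\operatorname{dist}(x,a)$, $h\in T_x\mathcal M$ with $\|h\|=r$, and $\nu=\min\{\sqrt\kappa,2/r\}$. Then*
$$\tfrac12\sum_\pm\operatorname{dist}(\operatorname{Exp}_x(\pm h),a)^2\le\ell^2+(1+\nu\ell)r^2.$$

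*Proof.* The triangle inequality gives the bound with $2/r$ in place of $\nu$, and also settles the case $\ell=0$.

For finite $\kappa$, let $\theta$ be the angle between $h$ and a minimizing geodesic from $x$ to $a$. By Toponogov's hinge theorem [20, Theorem 2.2], $\operatorname{dist}(\operatorname{Exp}_x(h),a)$ is at most the third side of the triangle with sides $\ell,r$ and included angle $\theta$ in the plane of curvature $-\kappa$. Only the side of length $\ell$ has to be minimizing. By [21, Lemma 5], the square of that third side is at most
$$\ell^2+\frac{\sqrt\kappa\,\ell}{\tanh(\sqrt\kappa\,\ell)}\,r^2-2\ell r\cos\theta,$$
where the fraction is $1$ if $\kappa=0$. The cosines for $h$ and $-h$ cancel, and $s/\tanh s\le1+s$. ∎

## 4 Complexity Analysis of the Proposed Algorithm

**Assumption 1.** Each $f_i$ is H-smooth with constant $L>0$ and has $\|\operatorname{grad}f_i\|\le G\in(0,\infty]$. Also, $F(x_0)-\inf F\le\Delta<\infty$.

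**Assumption 2.** $\mathcal M$ is complete and connected, with sectional curvature at least $-\kappa$, where $\kappa\in[0,\infty]$.

The values $G=\infty$ and $\kappa=\infty$ impose no restriction. The algorithm does not use $\kappa$.

We first control the estimates, then the steps, and finally the number of times each level is recomputed. The *sampling errors* of iteration $t$ are the differences between $v_t,U_t$ and the values that line 3 would give with $I=\{1,\dots,N\}$. Call an iteration at level $j$ *good* if these errors have norms at most $\rho_j\alpha_j$ and $\alpha_j$, respectively.

**Lemma 4.1.** *Given the past, an iteration is good with probability at least $1-6de^{-\iota}$. If iterations $0,\dots,t$ are good, then*
$$\|v_t-\operatorname{grad}F(x_t)\|\le\epsilon/16,\qquad\|U_t-\operatorname{Hess}F(x_t)\|\le\gamma/16.\tag6$$

*Proof.* For $j\ge1$ we have $\|\xi\|<\rho_{j-1}=2\rho_j$. The sampled terms are
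$$\operatorname{grad}f_i(x_t)-\Gamma_\xi[\operatorname{grad}f_i(a)+\operatorname{Hess}f_i(a)\xi],\qquad\operatorname{Hess}f_i(x_t)-\Gamma_\xi\operatorname{Hess}f_i(a)\Gamma_\xi^{-1}.$$
By (4) and (3), their norms are at most $2L\rho_j^2$ and $2L\rho_j$. For $j=0$ and $n=N$, we have $b_0\ge(LR^2/\epsilon)^2=N$, so there is no error. For $j=0$ and $n<N$, we have $G=L\rho_0^2$, and Lemma 3.1(a) gives the same two bounds for the sampled gradients and Hessians.

By the matrix Hoeffding inequality [22, Theorem 1.3], the mean of $b$ independent centered symmetric $d\times d$ matrices of norm at most $M$ has norm above $\alpha$ with probability at most $2d\exp(-b\alpha^2/(8M^2))$. By symmetric dilation, the same holds for vectors with $d+1$ in place of $d$. Taking $M=4L\rho_j$ and $M=4L\rho_j^2$ proves the first claim.

For the second claim, let $e_j,E_j$ be the errors of $\hat v_j,\hat U_j$ at $a_j$. We show by induction on $t$ that
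$$\|E_j\|\le\sum_{l\le j}\alpha_l,\qquad\|e_j\|\le\frac{3(j+1)\epsilon}{64(J+1)}\qquad(0\le j\le J).$$
A good iteration at level $0$ gives both bounds. One at level $j\ge1$ gives
$$\|E_j\|\le\|E_{j-1}\|+\alpha_j,\qquad\|e_j\|\le\|e_{j-1}\|+\rho_{j-1}\|E_{j-1}\|+\rho_j\alpha_j.$$
Since $\sum_{l\le j-1}\rho_l^{-1}\le2/\rho_{j-1}$, the last two terms sum to at most $3\epsilon/(64(J+1))$. The bounds increase with $j$, so the copying in line 4 preserves them. They imply (6). ∎

Let $\tau$ be the first iteration that is not good or at which the algorithm returns. Among the iterations $t<\tau$, let $\mathcal L$ be the total length of the Newton steps and $\mathcal K$ the number of curvature steps.

**Lemma 4.2.** *We have $\mathbb E\mathcal L\le8\Delta/\epsilon$, $\mathbb E\mathcal K\le20L^2\Delta/\gamma^3$ and $\mathbb E[\tau+1]\le K$.*

*Proof.* Let $t<\tau$. For a Newton step $h$, (2), (5) and (6) give
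$$F(x_{t+1})-F(x_t)\le-\tfrac{3\epsilon}{16}\|h\|+\tfrac\gamma{32}\|h\|^2-\tfrac L6\|h\|^3\le-\tfrac\epsilon8\|h\|.$$
Here we used $\gamma\|h\|^2\le\frac12(\epsilon\|h\|+L\|h\|^3)$, which follows from $\gamma\le\sqrt{L\epsilon}$.

For a curvature step, the event $t<\tau$ is decided before the sign is drawn. Averaging (5) over the sign removes the linear term, so the expected change in $F$ is at most
$$-\tfrac7{32}\gamma r^2+\tfrac L6r^3\le-\frac{\gamma^3}{20L^2}.$$
Sum over $t<\min\{\tau,T\}$, use the lower bound on $F$, and let $T\to\infty$. For fixed $T$ there are finitely many outcomes, so all expectations exist. This proves the first two bounds.

Call a Newton step *short* if $\|h\|\le\frac14\sqrt{\epsilon/L}$. If step $t$ is short and $t+1<\tau$, then (2), (4) and (6) give
$$\|v_{t+1}\|\le\tfrac\epsilon8+\tfrac\gamma{16}\|h\|+\tfrac\epsilon3+\tfrac52L\|h\|^2<\tfrac34\epsilon.$$
Step $t+1$ is then a curvature step. Hence there are at most $\mathcal K+1$ short steps, and $\tau\le2\mathcal K+1+4\mathcal L\sqrt{L/\epsilon}$. Take expectations and use $\sqrt L\epsilon^{-3/2}\le L^2\gamma^{-3}$. ∎

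**Lemma 4.3.** *For $j<J$, let $M_j$ be the number of $t\in\{1,\dots,\tau\}$ with $j_t=j$. With $\nu=\min\{\sqrt\kappa,2L/\gamma\}$,*
$$\mathbb EM_j\le\frac{16\Delta}{\epsilon\rho_j}+\frac{20\Delta(1+\nu\rho_j)}{\gamma\rho_j^2}.$$

*Proof.* Let $a_j$ be the anchor after line 4 of iteration $t$, and put
$$\Psi_t=\operatorname{dist}(x_t,a_j)^2/\rho_j^2,\qquad\Psi_t^+=\min\{1,\operatorname{dist}(x_{t+1},a_j)^2/\rho_j^2\}.$$
Lines 1 and 4 give $\Psi_0=0$ and $\Psi_t<1$. Checking the cases $j_{t+1}<j$, $j_{t+1}=j$ and $j_{t+1}>j$ gives
$$\Psi_{t+1}+\mathbf 1\{j_{t+1}=j\}\le\Psi_t^+.$$
For a Newton step, $\Psi_t^+-\Psi_t\le2\|h_t\|/\rho_j$, because $s\mapsto\min\{1,s^2\}$ is 2-Lipschitz. For a curvature step, Lemma 3.2 bounds the conditional mean of $\Psi_t^+-\Psi_t$ by $(1+\nu\rho_j)r^2/\rho_j^2$. Sum over $t<\min\{\tau,T\}$, let $T\to\infty$, and apply Lemma 4.2. ∎

We can now state the first main result.

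**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $0<\gamma\le\sqrt{L\epsilon}$. With $n=\min\{N,G^2/\epsilon^2\}$ and $R=n^{1/4}\sqrt{\epsilon/L}$, put*
$$\zeta=1+\min\Big\{\sqrt\kappa R,\ \frac{\sqrt\kappa\,\epsilon}\gamma,\ \frac{L\epsilon}{\gamma^2}\Big\},\qquad N_0=\min\Big\{N,\ 1+n+\frac{\sqrt nL\epsilon}{\gamma^2}\Big\}.$$
*With probability at least $5/6$, Algorithm 1 returns an $(\epsilon,\gamma)$-stationary point within $20K=O(1+L^2\Delta\gamma^{-3})$ iterations, after at most*
$$C\iota(J+1)^3\Big[N_0+\zeta\Big(\frac{n^{3/4}\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{L^2\Delta}{\gamma^3}\Big)\Big]\tag7$$
*oracle calls.*

*Proof.* Put $Z=R/\epsilon+1/\gamma$ and $\iota'=\iota(J+1)^2$. An iteration at level $j$ makes at most $2\min\{N,b_j\}$ calls. We bound the expected cost of iterations $0,\dots,\tau$.

Iteration $0$ costs at most $C\iota'N_0$. Since $\rho_J\le\gamma/L\le\sqrt{\epsilon/L}$, we have $b_J\le C\iota'$. The iterations at level $J$ thus cost at most $C\iota'K$ in expectation.

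For $j<J$ we have $L\rho_jZ\ge1$, and so $b_j\le C\iota'L^2\rho_j^2Z^2$. By Lemma 4.3,
$$b_j\,\mathbb EM_j\le C\iota'L^2\Delta Z^2\big(Z+\nu R/\gamma\big).$$
Moreover, $\nu R/\gamma\le\min\{\nu R,\nu\epsilon/\gamma\}\,Z\le2\zeta Z$. Sum over $j$ and use
$$L^2Z^3\le4\big(n^{3/4}\sqrt L\epsilon^{-3/2}+L^2\gamma^{-3}\big).$$
For a suitable $C$, the expected cost is then at most $1/20$ of (7).

By Markov's inequality, the cost exceeds (7) with probability at most $1/20$, and $\tau+1>20K$ with probability at most $1/20$. By Lemma 4.1, one of the first $\lfloor20K\rfloor$ iterations fails to be good with probability at most $120dKe^{-\iota}=1/20$. Outside these three events, the algorithm returns at iteration $\tau$ and (6) holds there. The termination test then implies $(\epsilon,\gamma)$-stationarity. ∎

**Corollary 4.1.** *With no bound on the gradients, Algorithm 1 needs $\tilde O(N+N^{3/4}\sqrt L\Delta\epsilon^{-3/2}+L^2\Delta\gamma^{-3})$ calls in each of the following cases:*

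*(a) $\gamma=\sqrt{L\epsilon}$, on any complete manifold;*

*(b) $\gamma\ge\sqrt\kappa\,\epsilon$, which covers every $\gamma$ under nonnegative curvature;*

*(c) $\kappa\sqrt N\epsilon\le L$.*

*Proof.* Take $G=\infty$. In each case, one entry of the minimum defining $\zeta$ is at most $1$. ∎

**Remark 1.** The guarantee in [1] bounds a stationarity measure in expectation. To recover that form, stop Algorithm 1 at the budgets of Theorem 4.1, check its output with $N$ calls, and restart on failure. The result is stationary with probability one, and the bound of Corollary 4.1 holds for the expected cost.

## 5 Lower Bounds

We first build a Euclidean instance whose hard part lies in a small ball, and then transfer it to each manifold. In this section a call may return derivatives of all orders. Symbols other than the problem parameters are local to the section.

We use two standard concentration facts in $\mathbb R^D$. If $u$ is uniform on the unit sphere or has law $\mathcal N(0,I/D)$, then $\mathbb P(\langle u,y\rangle\ge s)\le e^{-Ds^2/2}$ for $\|y\|\le1$ and $s>0$. In the Gaussian case, $\mathbb P(\|u\|\notin[\frac12,2])\le2e^{-cD}$.

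### 5.1 Two Building Blocks

Let $\beta(y)=\sqrt{1+\|y\|^2}$ and $\sigma(y)=\nabla\beta(y)=y/\beta(y)$. Their derivatives of orders one to three have dimension-free bounds, and $\mathrm D\sigma=(I-\sigma\sigma^\top)/\beta$.

**Lemma 5.1.** *Let $\|u\|=1$, $\lambda\ge0$, $z=\langle u,\sigma(y)\rangle$ and $g=\sigma(y)-\lambda\,\mathrm D\sigma(y)u$. Suppose $\lambda=0$ or $z\le3/4$.*

*(a) If $\|y\|\ge2$, some unit vector $e$ has $\langle e,y\rangle\ge0$ and $\langle g,e\rangle\ge2/5$.*

*(b) If $\lambda\ge24$, then $\|g\|\ge2/5$.*

*Proof.* With $\lambda'=\lambda/\beta$, we have $g=(1+\lambda'z)\sigma-\lambda'u$. In (a), $\|\sigma\|^2\ge4/5$. If $\lambda z\le0$, then $e=y/\|y\|$ gives $\langle g,e\rangle\ge\|\sigma\|$. Otherwise take $e$ along $\sigma-zu$, which gives $\langle g,e\rangle\ge(4/5-9/16)^{1/2}>2/5$.

Part (b) follows from (a) when $\|y\|\ge2$. When $\|y\|\le2$, we have $\|\mathrm D\sigma\,u\|\ge5^{-3/2}>1/12$, so $\|g\|\ge1$. ∎

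The next lemma provides two small problems, which we call *puzzles*. Type A hides a gradient direction among $m$ components. Type B has one component and hides $m$ successive directions of negative curvature.

**Lemma 5.2.** *Let $m\ge1$ be an integer, $R=m^{1/4}$ and $\delta\in(0,1)$. Let $D_0\ge C\log(2m/\delta)$ for type A, and $D_0\ge Cm\log(2m/\delta)$ for type B. There are smooth functions on $\mathbb R^{D_0}$ as follows: a fixed $\Xi$, minimized at $0$, with derivatives of orders one to three bounded by $C$; random components $\Pi_i$ with mean $\Pi$; and a random score $z$. With probability at least $1-\delta$:*

*(P1) $|\Pi|,\|\nabla z\|,\|\nabla^2z\|\le C$. Also, $\nabla^3z$ and the derivatives of orders zero to three of each $\Pi_i$ are bounded by $CR^2$.*

*(P2) If $\|y\|\ge C$, then $\langle\nabla\Xi(y),y/\|y\|\rangle\ge\|\nabla\Pi(y)\|+2/5$.*

*(P3) If $z(y)<1/2$, then $\|\nabla(\Xi-\Pi)(y)\|\ge2/5$ or, for type B only, $\lambda_{\min}(\nabla^2(\Xi-\Pi)(y))\le-2/5$.*

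*In addition:*

*(P4) A deterministic algorithm making fewer than $m/4096$ calls to the $\Pi_i$ outputs a point with $z\ge1/8$ with probability at most $\delta$.*

*Proof. Type A.* Draw $\xi_1,\dots,\xi_m$ independently from $\mathcal N(0,I/D_0)$, and put $\bar u=m^{-1/2}\sum_i\xi_i$. Define
$$\Xi=\beta,\qquad\Pi_i=48\sqrt m\,\langle\xi_i,\sigma\rangle,\qquad z=\langle\bar u/\|\bar u\|,\sigma\rangle.$$
Then $\Pi=48\langle\bar u,\sigma\rangle$. With probability at least $1-\delta$, all $\|\xi_i\|$ and $\|\bar u\|$ lie in $[\frac12,2]$. On this event (P1) is immediate, (P2) follows from $\|\nabla\Pi\|\le96/\beta$, and (P3) is Lemma 5.1(b).

For (P4), let a call reveal $\xi_i$, and pad the run so that it reveals exactly $l=\lfloor m/4096\rfloor$ vectors. These vectors are independent with the original law. The sum of the remaining ones is independent of them and is Gaussian with covariance at most $mI/D_0$. Except with probability $Ce^{-cD_0}$, the revealed sum has norm at most $2\sqrt l\le\sqrt m/32$, the remaining sum has inner product below $\sqrt m/32$ with $\sigma(y)$ at the output $y$, and $\|\bar u\|\ge1/2$. Then $z(y)<1/8$.

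*Type B.* Fix a smooth even $\chi:\mathbb R\to[0,2]$ that vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, is at least $1$ for $|s|\ge1$, and is constant for $|s|\ge2$. Fix a smooth compactly supported $\Upsilon\ge0$ equal to $s^2/2$ on $[-1,1]$. Draw a uniform orthonormal family $u_1,\dots,u_m$. With $s_0=1$ and $s_l=\sqrt m\langle u_l,y\rangle$, put
$$\Pi^\circ=\frac1m\sum_{l=1}^m\chi(s_{l-1})\Upsilon(s_l),\qquad z^\circ=\frac1m\sum_{l=1}^m\chi(s_l).$$
Each $s_l$ occurs in at most two terms. Hence the derivatives of orders zero to two are bounded by an absolute constant $a\ge1$, and the third derivatives by $C\sqrt m$.

Let $\varrho$ be a smooth radial 1-Lipschitz map with derivatives of orders up to three bounded by $C$, equal to the identity for $\|y\|\le9a$, and with $\|\varrho\|\le10a$. Define
$$\Pi=\Pi^\circ\circ\varrho,\qquad z=z^\circ\circ\varrho,\qquad\Xi(y)=8a^2\beta\big(y/(4a)\big).$$
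Then (P1) holds. For $\|y\|\ge8a$, the radial derivative of $\Xi$ is at least $4a/\sqrt5\ge a+2/5$. This gives (P2) and (P3) there.

If $\|y\|\le8a$ and $z(y)<1/2$, there is a first $l$ with $|s_l|<1$. The second derivative of $\Pi$ along $u_l$ is
$$\chi(s_{l-1})+\chi''(s_l)\Upsilon(s_{l+1})\ge1,$$
where the last term is absent for $l=m$. Since $\nabla^2\Xi\preceq I/2$, (P3) follows.

For (P4), answer the $j$th call using only the terms $l\le j$. The $j$th point $y$ then depends only on $u_1,\dots,u_{j-1}$, where we count the output as the last point. For $l\ge j$, the probability that $\sqrt m|\langle u_l,\varrho(y)\rangle|\ge1/2$ is at most $2e^{-c(D_0-m)/m}$. By a union bound, none of these events occurs with probability at least $1-\delta$. In that case all answers were exact, and the output has $z\le2/4096$. ∎

### 5.2 A Tree of Puzzles

Fix $k\ge0$, and put $w_j=2^{j/6}R^{1/3}$ for $j\ge-1$. A tree of height $0$ is a leaf. A tree of height $j\ge1$ has a root, a left subtree $A$ of height $j-1$, and a right subtree $B$. The subtree $B$ has height $j-1$ for odd $j$ and is empty for even $j$. The tree of height $2k$ has $2^k$ leaves and at most $3\cdot2^k$ nodes. Order the nodes recursively as $A$, root, $B$.

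For $l=1,2,3$, let $\psi_l$ be smooth and nondecreasing, equal to $0$ up to $l/8$ and to $1$ from $(l+1)/8$ on. Let $\Phi:[-1,1]\to[0,42]$ be smooth and nondecreasing, with $\Phi'\ge24$ on $[-1,\frac12]$, and constant on $[\frac34,1]$.

Each internal node $a$ has a variable $z_a\in[-1,1]$. Each leaf $t$ has variables $z_t\in\mathbb R$ and $\mu_t\in[0,B_2R]$, where $B_2$ is an absolute constant chosen below. We define a reward $V$, a constant $\bar V$ and a completion flag $S$.

- For the empty tree, $(V,\bar V,S)=(0,0,1)$.
- For a leaf, $(V,\bar V,S)=(\mu_t,B_2R,\psi_3(z_t))$.
- At height $j\ge1$, with $\psi_l$ and $\Phi$ evaluated at the root variable $z$,
$$\begin{aligned}V&=(1-\psi_2)V_A+\psi_3V_B+E,&E&=\psi_2\bar V_A+w_j\big[\psi_1+(1-\psi_1)S_A\big]\Phi,\\\bar V&=\bar V_A+\bar V_B+42w_j,&S&=\psi_3S_B.\end{aligned}\tag8$$

Completing $A$ starts to push $z$ upward. As $z$ grows, the reward of $A$ is replaced by a constant, and $B$ is then switched on. This lets $B$ reuse the coordinates of $A$.

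The *active path* starts at the root and moves left if $z\le3/8$ and right otherwise.

**Lemma 5.3.** *The following hold at every point.*

*(a) $0\le V\le\bar V$ and $0\le S\le1$. Both $V$ and $S$ are nondecreasing in every variable. At height $j$, $\bar V\le Cw_j^3$.*

*(b) The partial derivatives of $V$ and $S$ vanish for nodes off the active path. Also, $\partial V/\partial z_a=0$ if $z_a\ge3/4$.*

*(c) If $S<1$, then either some internal node $a$ of height $j$ has $z_a\le1/2$ and $\partial V/\partial z_a\ge24w_j$, or some leaf $t$ has $z_t<1/2$ and $\partial V/\partial\mu_t=1$.*

*(d) For a leaf $t$, let $V^{(t)}$ be $V$ with $z_a$ replaced by $0$ for $a=t$ and for all later nodes. If $z_t<1/8$ and $z_a<1/8$ for all later internal nodes, then $S=0$ and $V=V^{(t)}$.*

*Proof.* We use induction on the height. All claims are clear for a leaf.

(a) The bounds on $V$ and $S$, and monotonicity in the variables of $A$ and $B$, follow from (8). At the root,
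$$\partial_zV=\psi_2'(\bar V_A-V_A)+\psi_3'V_B+w_j\psi_1'(1-S_A)\Phi+w_j[\psi_1+(1-\psi_1)S_A]\Phi',$$
and every term is nonnegative. The recursion for $\bar V$ doubles once every two heights, so
$$\bar V\le C2^{j/2}\Big(R+\sum_{l\ge1}2^{-l/2}w_l\Big)\le C2^{j/2}R=Cw_j^3.$$

(b) If $z\le3/8$, then $\psi_3=0$ and $B$ drops out of $V$ and $S$. Otherwise $\psi_1=\psi_2=1$ and $A$ drops out. All $\psi_l$ and $\Phi$ are constant from $3/4$ on.

(c) If $z>1/2$, then $V=\bar V_A+V_B+w_j\Phi$ and $S=S_B$, so we apply induction to $B$. If $z\le1/4$ and $S_A<1$, then $V=V_A+E$, and we apply induction to $A$; here $E$ is nondecreasing in the $z_a$ and independent of the $\mu_t$. In the remaining cases, $z\le1/2$ and the bracket in $E$ equals $1$. The root then satisfies the claim.

(d) If $t\in A$, then $z<1/8$ and $S_A=0$. Hence $S=0$ and $V=V_A$, both before and after the replacement. If $t\in B$, then $S_B=0$, and $V$ depends on the variables of $B$ only through $V_B$. ∎

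**Proposition 5.1.** *Let $D\ge C\log^2(m2^{k+1})$ for type A, and $D\ge Cm\log^2(m2^{k+1})$ for type B. There are random smooth functions $\phi_i$ on $\mathbb R^D$ ($m$ of them for type A, one for type B), with mean $\phi$, and a radius $R\le\rho\le C(R+(2^kR)^{1/3})$ with the following property. For every deterministic algorithm making fewer than $m2^k/4096$ calls, with probability at least $3/4$ all of the following hold:*

*(a) $\|\nabla^l\phi_i\|\le C\rho^{3-l}$ for $l=1,2,3$, and $\phi(0)-\inf\phi\le C2^kR$.*

*(b) $\|\nabla\phi(x)+\lambda x\|\ge2/5$ whenever $\|x\|\ge\rho$ and $\lambda\ge0$.*

*(c) The output has $\|\nabla\phi\|\ge2/5$ or, for type B only, $\lambda_{\min}(\nabla^2\phi)\le-1/R$.*

*Proof. Construction.* Write $x=(r_jy_j)_{j=-1}^{2k}$ in orthogonal blocks, with $r_{-1}=r_0=R$ and $r_j=w_j$ for $j\ge1$. Each block $j\ne0$ has dimension $\lceil C\log(m2^{k+1})\rceil$, and block $0$ takes the remaining dimensions. Let $\nabla_j$ be the gradient in block $j$ of $x$, and set $\delta=1/(40m4^k)$.

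Give each leaf $t$ an independent puzzle $(\Pi_i^t,z^t)$ on block $0$. Also give it a fixed unit vector $p_t$ in block $-1$, with pairwise distances at least $1$. Such vectors exist by spherical concentration and a union bound. Give each internal node $a$ of height $j$ an independent uniform unit vector $u_a$ in block $j$. In the tree of height $2k$, substitute
$$z_a=\langle u_a,\sigma(y_j)\rangle,\qquad z_t=z^t(y_0),\qquad\mu_t=B_2R\,e^{-\|y_{-1}-p_t\|^2}.$$
Let $\vartheta$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $\|y\|\le\frac14$ and to $0$ for $\|y\|\ge\frac12$. Define
$$\phi_i(x)=\sum_{j\ne0}r_j\beta(y_j)+B_1R\Big[\Xi(y_0)-\sum_t\vartheta(y_{-1}-p_t)\,\Pi_i^t(y_0)\Big]-V.\tag9$$
At each point, at most one term of the sum over $t$ has a nonzero value or derivative. Until the last step of the proof, assume that every puzzle satisfies (P1)–(P3).

*Choice of constants.* Fix $x$ and expand (8) along its active path. Up to terms vanishing to infinite order at $x$,
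$$V=\sum_jE_j\prod_{l>j}\chi_l.\tag{10}$$
Here $j$ runs over the heights on the path, $E_j$ is the term $E$ of the node at height $j\ge1$, and $E_0=\mu_t$. Each $\chi_l$ is $1-\psi_2$ or $\psi_3$, evaluated at the variable of the node at height $l$.

A flag depends only on the root variable at even height, and also on that of the right child at odd height. So $E_j$ depends only on blocks $j-2,j-1,j$. In particular, $y_0$ enters (10) only through the flags in $E_1$ and $E_2$. By (P1),
$$\|\nabla_{y_0}V\|,\ \|\nabla^2_{y_0}V\|\le C_1R,\tag{11}$$
with $C_1$ independent of $B_1$ and $B_2$. Set $B_1=\frac52(C_1+1)$.

The sum over $t$ in (9) contributes a vector of norm at most a constant $C_2$, independent of $B_2$, to $\nabla_{-1}\phi$. Set $B_2=2e^9(C_2+2)$.

*Proof of (a).* Let $h=(h_l)$ be a unit vector, and put $\tau_j=\sum_{l\ge j-2}2^{(j-l)/6}\|h_l\|$. Young's convolution inequality gives $\sum_j\tau_j^2\le C$.

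For $1\le q\le3$, the $q$th derivative along $h$ of a variable $z_a$ of height $l$ is at most $C(\|h_l\|/w_l)^q$ in absolute value. For leaves this follows from (P1), since $w_0^3=R$. The same bound holds for $\mu_t/R$ with $l=-1$. The factors $\chi_l$ lie in $[0,1]$, and the coefficients in $E_j$ are at most $Cw_j^3$. By the Leibniz rule, the $q$th derivative of the $j$th term of (10) is bounded by
$$Cw_j^3\Big(\sum_{l\ge j-2}\|h_l\|/w_l\Big)^q=Cw_j^{3-q}\tau_j^q.$$
For $q=3$, the sum over $j$ is at most $C$. For $q=1,2$, a geometric sum bounds it by $Cw_{2k}^{3-q}$. Polarization gives the same bounds in operator norm.

Put $\rho=C_3(\sum_jr_j^2)^{1/2}$, where $C_3\ge2$ is at least the constant in (P2). This radius has the stated size. By (P1), the term with $B_1$ in (9) has $q$th derivative at most $CR^{3-q}$. Since all $r_j\ge1$, the first sum in (9) has gradient norm at most $\sqrt{2k+1}\le\rho$, and second and third derivatives at most $C$. This proves the derivative bounds.

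Since $\beta$ and $\Xi$ are minimized at $0$, the gap is at most $\bar V+CR\le C2^kR$.

*Proof of (b).* For $j\ge1$, Lemma 5.3(a,b) gives
$$\nabla_j\phi=\sigma(y_j)-\lambda_j\,\mathrm D\sigma(y_j)u_a,\qquad\lambda_j=w_j^{-1}\,\partial V/\partial z_a\ge0.\tag{12}$$
Here $a$ is the active node of height $j$, and $\lambda_j=0$ if there is none. The hypothesis of Lemma 5.1 holds. Similarly, with $t$ the active leaf, if any,
$$\nabla_{-1}\phi=\sigma(y_{-1})+2B_2\frac{\partial V}{\partial\mu_t}e^{-\|y_{-1}-p_t\|^2}(y_{-1}-p_t)+\eta,\tag{13}$$
where $\|\eta\|\le C_2$, and $\eta=0$ if $\|y_{-1}\|\ge2$.

If $\|x\|\ge\rho$, some block has $\|y_j\|\ge C_3$. That block contains a unit vector $e$ with $\langle e,x\rangle\ge0$ and $\langle\nabla\phi,e\rangle\ge2/5$. For $j\ge1$ this is Lemma 5.1(a). For $j\le0$ take $e=y_j/\|y_j\|$, and use (13) if $j=-1$, or (P2) and (11) if $j=0$. This proves (b).

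*Every point with $S<1$ satisfies the conclusion of (c).* Apply Lemma 5.3(c). If it gives an internal node, use (12) and Lemma 5.1(b). If it gives a leaf $t$, there are three cases.

- If $\|y_{-1}\|\ge2$, the radial component of (13) exceeds $2/5$.
- If $\|y_{-1}\|\le2$ and $\|y_{-1}-p_t\|\ge\frac14$, the middle term of (13) has norm at least $B_2e^{-9}/2=C_2+2$. Hence $\|\nabla\phi\|\ge1$.
- If $\|y_{-1}-p_t\|\le\frac14$, the bracket in (9) is $\Xi-\Pi^t$. By (P3) and (11), either $\|\nabla_0\phi\|\ge1$ or, for type B, the Hessian in block $0$ has an eigenvalue at most $-1/R$.

*The output has $S=0$.* Say that a call *visits* leaf $t$ if $\|y_{-1}-p_t\|<1/2$. Each call visits at most one leaf. At any time, the *pointer* is the first leaf with fewer than $m/4096$ visits. It never moves backward, and the budget ensures that it always exists.

Consider an idealized run in which each call is answered from (9) with $V^{(t)}$ in place of $V$, where $t$ is the pointer before the call. Call a queried or output point *exceptional* if $z_a\ge1/8$ for the current pointer or for a later internal node.

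Fix the index of a point and a node. If the node is an internal node $a$, the run does not use $u_a$ until the pointer passes $a$. So $a$ makes this point exceptional with probability at most $\delta$, by spherical concentration. If the node is a leaf $t$, condition on the data of all other nodes. While $t$ has fewer than $m/4096$ visits, the run uses its puzzle only through those calls. So (P4) gives the same bound $\delta$.

There are at most $2m2^k$ points and $3\cdot2^k$ nodes. Including the failure of (P1)–(P3) for some puzzle, the total failure probability is at most $7m4^k\delta<1/4$.

If no point is exceptional, Lemma 5.3(d) gives $V=V^{(t)}$ in a neighborhood of each query. The idealized and true runs then coincide, and the output has $S=0$. ∎

### 5.3 Transfer to Manifolds

Let $\mathcal M_D$ denote any of the following homogeneous manifolds:

- Euclidean space $\mathbb R^D$;
- hyperbolic space $\mathbb H^D$ of curvature $-1$;
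- the Stiefel manifold of orthonormal $(D+1)\times p$ matrices, $1\le p\le D$, with the embedded metric, which for $p=1$ is the unit sphere;
- the $D\times D$ positive definite matrices, with $\|U\|_X=\|X^{-1/2}UX^{-1/2}\|_F$.

**Lemma 5.4.** *There is an absolute constant $A\ge1$ with the following property. For every $x_0\in\mathcal M_D$ there are smooth maps $\pi:\mathcal M_D\to\mathbb R^D$ and $W:\mathcal M_D\to[0,\infty)$, vanishing at $x_0$, whose covariant derivatives of orders one to three are bounded by $A$. Each point $x$ satisfies one of:*

*(W1) $\|\mathrm D\pi(x)^*e\|\ge\|e\|/A$ for all $e$, and $\operatorname{grad}W(x)=\lambda\,\mathrm D\pi(x)^*\pi(x)$ for some $\lambda\ge0$. Moreover, $W$ vanishes near $x$ if $\|\pi(x)\|\le1/A$.*

*(W2) $\|\operatorname{grad}W(x)\|\ge1/A$ or $\lambda_{\min}(\operatorname{Hess}W(x))\le-1/A$.*

*Proof.* By homogeneity, it suffices to treat one $x_0$. Fix a smooth nondecreasing $\omega$ that vanishes on $(-\infty,\frac18]$ and has $\omega'=1$ on $[\frac14,\infty)$.

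*Euclidean space.* Take $\pi(x)=x$ and $W=\omega(\|x\|)$. Then (W1) holds everywhere.

*Hyperbolic space.* On the hyperboloid $\xi_0^2-\|\bar\xi\|^2=1$, $\xi_0>0$, take $\pi=\bar\xi/\xi_0$ and $W=\omega(\log\xi_0)$. Let $l$ be $\xi_0$ or $\langle e,\bar\xi\rangle$ with $\|e\|=1$. Then $\operatorname{Hess}l=l\,\mathrm{Id}$ and $|l|,\|\operatorname{grad}l\|\le\xi_0$. The quotient and chain rules give the derivative bounds.

Where $\log\xi_0\le1/4$, (W1) holds, because $\xi_0=(1-\|\pi\|^2)^{-1/2}$ and the singular values of $\mathrm D\pi$ are at least $\xi_0^{-2}$. Elsewhere, $\|\operatorname{grad}W\|=(1-\xi_0^{-2})^{1/2}\ge1/2$.

*Stiefel manifold.* Write the first column of $X$ as $\xi=(\xi_0,\bar\xi)$, and take $\pi=\bar\xi$ and $W=\omega(1-\xi_0)$. The second covariant derivative of the inclusion is the second fundamental form $-\frac12X(U^\top U'+U'^\top U)$ [23], which has norm at most $1$. Differentiating it with $U,U'$ parallel bounds the third derivative by $3$.

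A vector $v\perp\xi$ is the first column of the tangent vector $(v\xi^\top-\xi v^\top)X$, whose norm is at most $\sqrt2\|v\|$. So the gradient of a function of $\xi$ has at least $1/\sqrt2$ times its norm on the sphere. There are three regions.

- If $\xi_0\ge3/4$, then $\xi_0=(1-\|\pi\|^2)^{1/2}$ and (W1) holds.
- If $|\xi_0|\le3/4$, then $\|\operatorname{grad}W\|\ge\sqrt{7/32}$.
- If $\xi_0\le-3/4$, rotate the first column toward a unit vector orthogonal to the range of $X$. This is a unit-speed geodesic, and the second derivative of $W$ along it at $X$ is $\xi_0\le-3/4$.

*Positive definite matrices.* Let $X=gg^\top$ be the Cholesky factorization. Take $\pi=(2\log g_{jj})_j$ and $W=\omega(\|\pi\|)$. For a fixed symmetric $B$, the field $\tilde B=gBg^\top$ has norm $\|B\|_F$, and $\mathrm D\pi[\tilde B]=\operatorname{diag}B$. So $\mathrm D\pi^*$ preserves norms, and (W1) holds everywhere.

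The connection is $\nabla_UU'=\mathrm DU'[U]-\frac12(UX^{-1}U'+U'X^{-1}U)$. It gives
$$\nabla_{\tilde B}\tilde B'=g(QB'-B'Q)g^\top,$$
where $Q$ is skew-symmetric with $Q_{ij}=B_{ij}/2$ for $i>j$. This is again a field of the same form, with norm at most $\|B\|_F\|B'\|_F$. Since $\mathrm D\pi$ is constant on such fields, $\|\nabla^2\pi\|\le1$ and $\|\nabla^3\pi\|\le2$. The chain rule bounds the derivatives of $W$. ∎

We can now prove the second main result.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $N\ge1$, $x_0\in\mathcal M_D$, and*
$$\Delta\le L,\qquad\epsilon\le c\Delta,\qquad\epsilon\le\gamma\le\sqrt{L\epsilon},\qquad D\ge C(L\epsilon/\gamma^2)^2\log^2(L/\epsilon).\tag{14}$$
*Consider the instances of (1) on $\mathcal M_D$ with initial gap at most $\Delta$ and smooth components whose first three covariant derivatives are bounded by $L$. A randomized algorithm that returns an $(\epsilon,\gamma)$-stationary point with probability at least $1/2$ on each of them needs a budget of at least*
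$$c\Big(\min\Big\{N,\frac{L^2}{\epsilon^2}\Big\}^{3/4}\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{L^2\Delta}{\gamma^3}\Big)\tag{15}$$
*calls.*

*Proof.* We choose a small $c_1$, a large $C_4$, a small $c_2$ and a small $c$, in this order. Put $P=\sqrt L\Delta\epsilon^{-3/2}$ and $s=C_4\sqrt{\epsilon/L}$. We apply Proposition 5.1 separately to the two types, with
$$m=\min\{N,\lfloor c_2L^2/\epsilon^2\rfloor\}\quad\text{(type A)},\qquad m=\lfloor c_2(L\epsilon/\gamma^2)^2\rfloor\quad\text{(type B)}.$$
The first value is positive when $c$ is small. If the second is zero, the second term of (15) is $O(P)$, and type A suffices.

Since $\gamma\ge\epsilon$, both choices have $R\le c_2^{1/4}\sqrt{L/\epsilon}$. Let $k$ be the largest integer with $2^kR\le c_2P$. The condition $\epsilon\le c\Delta$ gives $k\ge0$, and (14) gives the required dimension. Since $\Delta\le L$, we have $P\le(L/\epsilon)^{3/2}$. Hence
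$$s\rho\le CC_4\big(c_2^{1/4}+c_2^{1/3}\big),$$
which we make as small as needed through $c_2$.

Take the components $c_1L\,[s^3\phi_i(\pi/s)+W]$. For type A, repeat each $\lfloor N/m\rfloor$ times and let the remaining components be zero. For type B, repeat the single component $N$ times. Then
$$F=\theta c_1L\,[s^3\phi(\pi/s)+W],\qquad\theta\in[\tfrac12,1].$$
A call to this instance is simulated by at most one call to a $\phi_i$.

Fix the random seed of an algorithm with fewer than $m2^k/4096$ calls, and consider the event of Proposition 5.1. The $l$th derivative of $s^3\phi_i(\cdot/s)$ is at most $C(s\rho)^{3-l}\le C$. By the chain rule, a small $c_1$ bounds the first three covariant derivatives of every component by $L$. The gap is at most $Cc_1Ls^32^kR\le Cc_1C_4^3c_2\Delta\le\Delta$. So the instance is admissible.

Let $x$ be the output, and put $y=\pi(x)/s$. There are three cases.

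*Case 1: (W2) holds.* The gradient and Hessian of $s^3\phi(\pi/s)$ have norm at most $Cs\rho\le1/(2A)$. Hence $\|\operatorname{grad}F(x)\|$ or $-\lambda_{\min}(\operatorname{Hess}F(x))$ is at least $c_1L/(4A)$. This exceeds both $\epsilon$ and $\gamma$, since $\epsilon\le\gamma\le\sqrt c\,L$.

*Case 2: (W1) holds, and $\|y\|\ge\rho$ or $\|\nabla\phi(y)\|\ge2/5$.* If $\|y\|\ge\rho$, use Proposition 5.1(b). Otherwise $\|\pi(x)\|<s\rho\le1/A$, so $W$ vanishes near $x$. Either way,
$$\|\operatorname{grad}F(x)\|\ge\frac{c_1Ls^2}{5A}>\epsilon$$
by the choice of $C_4$.

*Case 3: (W1) holds, $\|y\|<\rho$ and $\|\nabla\phi(y)\|<2/5$.* By Proposition 5.1(c), the type is B, and some unit $e$ has $\nabla^2\phi(y)[e,e]\le-1/R$. Choose $h$ with $\mathrm D\pi(x)h=e$ and $\|h\|\le A$. Since $W$ vanishes near $x$ and $sR\le s\rho$ is small,
$$\langle\operatorname{Hess}F(x)h,h\rangle\le\theta c_1L\Big(-\frac sR+A^3s^2\Big)\le-\frac{c_1Ls}{4R}.$$
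For type B, $R\le c_2^{1/4}\sqrt{L\epsilon}/\gamma$. A small $c_2$ therefore gives $\lambda_{\min}(\operatorname{Hess}F(x))<-\gamma$.

In every case, $x$ is not $(\epsilon,\gamma)$-stationary. Averaging over the seed gives an admissible instance on which the algorithm fails with probability at least $3/4$.

Finally, $m2^k\ge\frac12c_2m^{3/4}P$. Up to absolute constants, this is the first term of (15) for type A and the second for type B. The larger of the two is at least half their sum. ∎

**Corollary 5.1.** *Under (14), the bound (15) is the minimax oracle complexity of the class in Theorem 5.1, up to a factor polylogarithmic in $d$ and $L/\epsilon$. The same holds for the larger class defined only by H-smoothness and the initial gap, provided that $\mathcal M_D$ is a sphere or a hyperbolic space, or that $N\le L^2/\epsilon^2$.*

*Proof.* All four manifolds admit $\kappa=2$. For the Stiefel manifold this follows from the Gauss equation; for positive definite matrices, see [19].

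For the first class, take $G=L$. On spheres and hyperbolic spaces, Lemma 3.1(b) allows $G=2L$. In the remaining case, take $G=\infty$. Each choice gives $n\le4\min\{N,L^2/\epsilon^2\}$ and $R\le\sqrt2$, so $\zeta\le3$.

With $Z=R/\epsilon+1/\gamma$, the inequality $\epsilon\le\Delta$ gives $N_0\le1+L^2R^2Z^2\le CL^2\Delta Z^3$. Thus (7) matches (15) up to the factor $C\iota(J+1)^3$. ∎

## 6 Conclusions

On every complete Riemannian manifold, $\tilde O(N+N^{3/4}\epsilon^{-3/2})$ second-order oracle calls suffice for the tolerances considered in [1]. When the curvature is at least $-\kappa$, any smaller Hessian tolerance $\gamma\ge\sqrt\kappa\,\epsilon$ adds only $\tilde O(\gamma^{-3})$ calls. On a unit sphere in the range (14), with $L=\Delta=1$, the minimax complexity is
$$\tilde\Theta\big(\min\{N^{3/4}\epsilon^{-3/2},\ \epsilon^{-3}\}+\gamma^{-3}\big).$$
For $\gamma=\sqrt{L\epsilon}$, the lower bound needs only polylogarithmic dimension. We have not determined the sharp logarithmic factors, the complexity outside (14), or whether $\zeta$ can be removed on all complete manifolds.
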